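\documentclass[11pt]{llncs}
\usepackage{fullpage}
\usepackage{amsmath}
\usepackage{amssymb}
\newcommand{\ord}{\mathrm{ord}}
\newcommand{\Low}{\mathrm{Low}}
\newcommand{\eps}{\varepsilon}
\begin{document}
\title{Formal Verification of Oriented Tile Systems\\ in the Kinetic Model}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Sterling introduced model checking for error-free tile assembly and proposed extending it to the kinetic Tile Assembly Model (kTAM), where wrong tiles attach and any tile can fall off. We give such an extension for \emph{oriented} tile sets, in which every tile has inputs of total strength two and bonds form no directed cycle. We work at fixed supersaturation and large bond energy $G$, on a surface of $N$ sites that retains disconnected pieces. A \emph{defect} is an unbonded unit of input strength. Suppose that every configuration with fewer than $\kappa$ defects can be repaired within a fixed distance of its defects. We prove that a local property of all those configurations then holds in the kTAM at time $t$, except with probability $N(t+1)G^{\mathcal{O}(\kappa)}e^{-\kappa G}$. The constants do not depend on the surface or the seed, so the bound applies to runs that contain far more than $\kappa$ defects. The exponent is exact if $\kappa$ defects can violate the property. For directed systems and fixed parameters, the hypotheses can be checked in linear time, and one further inequality certifies growth at linear speed. As an application, for every fixed $\kappa$ we compile any deterministic rectilinear tile set, with a prebuilt boundary, into constant-size blocks that compute its $n\times n$ pattern in time $\mathcal{O}(n)$ with failure probability $n^3G^{\mathcal{O}(\kappa)}e^{-\kappa G}$, for $n\ge G^{15}$. The application also holds when assemblies must stay connected.
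\end{abstract}

\section{Introduction}
DNA tile systems are designed in one model and evaluated in another. In Winfree's abstract Tile Assembly Model (aTAM), a tile attaches only when it is held strongly enough, and it then stays forever. In his kinetic Tile Assembly Model (kTAM)~\cite{winfree}, any tile may attach, and every tile detaches at a rate determined by its bonds. Sterling~\cite{sterling} observed that repeated simulation cannot rule out rare failures, and brought model checking to the aTAM. His verifier searches $\mathcal{O}(n^2)$ configurations of a rectilinear system on an $n\times n$ surface. He left open the verification of the kTAM, which is the model in which error correction has a purpose.

A natural approach is to check only configurations with few faults. One fault costs a factor of about $e^{-G}$, where $G$ is the energy of a unit bond. If no configuration with fewer than $\kappa$ faults is bad, one expects an error rate near $e^{-\kappa G}$. However, counting faults over $N$ sites and time $t$ gives only a bound of the form $(Nte^{-G})^\kappa$. That bound is useless as soon as a typical run contains one fault. For larger assemblies one must show that faults do not pile up, although they move, interact, and can be buried by growth far from equilibrium.

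We prove that a finite check rules this out. The result concerns \emph{oriented} tile sets, whose glues carry information in a fixed direction, without cycles, and whose tiles have inputs of total strength two. We keep the supersaturation fixed, take $G$ large, and let disconnected pieces remain on the surface. The check is that each configuration with fewer than $\kappa$ unbonded units of input strength can be repaired near them, by moves that never increase their number. If it succeeds, those configurations are a sound abstraction of the kTAM for every local property. The abstraction fails with probability at most $N(t+1)e^{-\kappa G}$ times a polynomial in $G$. Thus $N$ and $t$ appear to the first power, whatever $\kappa$ is. Section~\ref{section:model} states this theorem, shows that its exponent is exact, and adds a test for growth at linear speed.

In Section~\ref{section:reduction} we use the independence of distant repairs as a partial order reduction. For directed systems and fixed parameters, the check takes $\mathcal{O}(n^2)$ time on an $n\times n$ surface, the same order as Sterling's search of the error-free model. In Section~\ref{section:application} we show that every $\kappa$ can be attained: any deterministic rectilinear system with a prebuilt boundary can be compiled, at constant scale, into one that passes both tests.

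Error rates in the kTAM are usually estimated by simulation or by the kinetic trapping approximation~\cite{winfree,goos}. Winfree and Bekbolatov~\cite{wb} introduced proofreading blocks. The work closest to ours is that of Chen and Goel~\cite{cg}, who proved error and time bounds for snaked proofreading, and of Chen, Goel and Luhrs~\cite{cgl}, who gave combinatorial sufficient conditions for error correction; see also~\cite{scw}. These analyses use simplified kinetics organized around ``insufficient attachments.'' We keep detachments at every bond strength and errors that grow backward, and we treat all local properties. On the other hand, Chen and Goel let the block size grow with $n$ and reach $G=\mathcal{O}(\log\log n)$ in their model, which we do not recover. Schulman and Winfree~\cite{sw} proved kTAM bounds on the spurious nucleation of zig-zag ribbons, and our blocks combine their zig-zag order with the snaking of~\cite{cg}. Separating sparse noise from deterministic recovery is a standard method in fault-tolerant computation~\cite{gacs,agp}, as is explaining a delay by a backward path~\cite{bs}.

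\section{Background}
\subsection{Tile self-assembly background}
A \emph{surface} is a set of $N$ sites of $\mathbb{Z}^2$. Distances are in the maximum norm, and sites are \emph{adjacent} if they share an edge. A tile type has a glue of strength $0$, $1$ or $2$ on each side. Equal facing glues of positive strength form a \emph{bond} of that strength. The \emph{strength} of a placed tile is the total strength of its bonds. A \emph{system} consists of a finite tile set $T$, a surface, and a seed $\sigma$ of tiles that never detach. A \emph{configuration} consists of $\sigma$ and at most one tile at each other site. It need not be stable or connected. A \emph{move} attaches or removes one tile.

We call $T$ \emph{oriented} if each glue of positive strength is given a direction across its edge, so that the following hold. A side is an \emph{input} if its glue points into the tile, and an \emph{output} if it points out.
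\begin{enumerate}
\item The inputs of each tile type have total strength exactly $2$.
\item No placement of tiles has a directed cycle of bonds.
\end{enumerate}
Seeds expose only outputs. The usual rectilinear tile sets, including Winfree's Sierpinski set, are oriented with glues pointing north and east. All tile sets below are oriented.

The aTAM starts from $\sigma$ and permits only attachments of strength at least $2$. The configurations it reaches are \emph{producible}. A system is \emph{directed} if they are all contained in one producible configuration $\alpha$.

The kTAM is a continuous-time Markov chain $(X_t)$ with $X_0=\sigma$. Each tile type attaches at each empty site at rate $k_fe^{-G_{mc}}$, and a tile of strength $b$ detaches at rate $k_fe^{-bG_{se}}$. Put
\[
G=G_{se},\qquad \eps=e^{-G},\qquad \lambda=e^{2G_{se}-G_{mc}},
\]
and measure time in units of $e^{2G}/k_f$. The attachment rate is then $\lambda$, and the detachment rate is $\eps^{b-2}$. We fix the supersaturation $\lambda$ and let $G$ be large.

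Treatments of the kTAM differ on connectivity. We let a tile land anywhere, and a disconnected piece stays in place until it dissolves or reconnects. All our upper bounds remain true, with the same proofs, if attachments of strength $0$ are forbidden. The \emph{connected convention}, as in~\cite{sw}, forbids every move that leaves a tile with no path of bonds to the seed. We cover that convention in Theorem~\ref{theorem:bricks} only.

\subsection{Model checking background}
A \emph{local property} $\varphi$ of radius $\rho$ specifies, for each site $z$, the permitted contents of the box of radius $\rho$ about $z$. These may depend on $z$. Examples are ``no two adjacent tiles mismatch'' and ``the output site does not hold a wrong tile.'' We wish to certify that $X_t$ violates $\varphi$ with probability at most $p$. In continuous stochastic logic, the continuous-time form of probabilistic CTL~\cite{csl}, this is the formula $\mathsf{P}_{\le p}(\mathsf{F}^{[t,t]}\neg\varphi)$. The standard algorithms work on the whole state space, which here has size exponential in $N$.

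\section{Interpreting the kTAM in a model with few defects}\label{section:model}
\subsection{The model checking problem for the kTAM}
A \emph{defect} is an unbonded unit of input strength, located at the site of its tile. Write $E(A)$ for the number of defects of $A$. It equals twice the number of non-seed tiles, minus the total strength of the bonds involving them. So an attachment of strength $b$ changes $E$ by $2-b$, and a removal changes it by $b-2$. A move is \emph{free} if it does not increase $E$.

Call $A$ \emph{clean} if $E(A)=0$. A clean configuration is producible, by attaching its tiles in topological order. Conversely, a tile added to a clean configuration can bond only through its inputs, so every producible configuration is clean. In a directed system, the clean configurations are therefore the \emph{ideals} of $\alpha$: the subconfigurations closed under taking predecessors along bonds.

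\begin{definition}
An \emph{$r$-repair} of $A$ is a sequence of free moves, each within distance $r$ of a defect of $A$, that ends in a clean configuration. The \emph{order} $\ord_r$ of a system is the least $E(A)$ over configurations $A$ with no $r$-repair. For a local property $\varphi$, let $\ord(\varphi)$ be the least $E(A)$ over configurations that violate $\varphi$. An empty minimum is $\infty$.
\end{definition}

These numbers involve no rates or probabilities. Our main result is that they control the kinetics uniformly in the size of the surface. Its proof is in the Appendix.

\begin{theorem}\label{theorem:main}
Fix an oriented tile set $T$, a number $\lambda>0$, and integers $r,\rho,\kappa\ge1$. There are $G_0$ and $C=\mathcal{O}(\kappa)$ with the following property. For every surface and seed with $\ord_r\ge\kappa$, every $G\ge G_0$ and every $t\ge0$, with probability at least
\[
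1-N(t+1)\,G^{C}e^{-\kappa G},
\]
\begin{enumerate}
\item[(a)] $X_t$ has an $r$-repair;
\item[(b)] on each box of radius $\rho$, $X_t$ agrees with some configuration having fewer than $\kappa$ defects;
\item[(c)] $X_s$ has an $(r+1)$-repair for every $s\le t$.
\end{enumerate}
\end{theorem}

By (c), the kinetic assembly agrees at all times with a producible configuration, except near its defects. Part (b) says what can happen near them. The next proposition gives the matching lower bound.

\begin{proposition}\label{proposition:lower}
Fix a system, $\lambda>0$ and $t>0$. There is $c>0$ such that $\Pr(X_t=A)\ge c\,e^{-E(A)G}$ for every configuration $A$ and every $G\ge1$.
\end{proposition}
\begin{proof}
The chain is reversible with weights $\pi(A)=\lambda^{|A\setminus\sigma|}\eps^{E(A)}$. Hence $\Pr_\sigma(X_t=A)=\pi(A)\Pr_A(X_t=\sigma)$. List the non-seed tiles of $A$ in reverse topological order, and assign them consecutive intervals of length $t/N$. With probability bounded below independently of $G$, no attachment is attempted by time $t$. Given this, once the earlier tiles on the list have left, the next tile is already gone or has strength at most $2$. In the latter case it leaves at rate at least $1$. So $\Pr_A(X_t=\sigma)$ is bounded below independently of $G$.\qed
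\end{proof}

\begin{corollary}
Let $\varphi$ be a local property with $1\le\kappa=\ord(\varphi)\le\ord_r$ and $\kappa$ finite. For $G\ge G_0$, the probability that $X_t$ violates $\varphi$ is at most $N(t+1)G^Ce^{-\kappa G}$. For a fixed system and fixed $t>0$, it is $e^{-\kappa G+\mathcal{O}(\log G)}$.
\end{corollary}

\subsection{Testing for progress}
Theorem~\ref{theorem:main} does not say that anything grows. Suppose the system is directed, and consider the bonds among the non-seed sites of $\alpha$. The \emph{height} $\eta(v)$ is the length of a longest directed path starting at $v$. The \emph{depth} $D$ is the largest height. Let $\Low(v)$ be the set of sites $u$ with a bond $u\to v$ and no longer directed path to $v$. The \emph{drift condition}, with constants $M>1$ and $\delta>0$, is
\begin{equation}\label{equation:drift}
\lambda\Bigl(\sum_{u\in\Low(v)}M^{\eta(v)-\eta(u)}-1\Bigr)+M-1\le-\delta\qquad\text{for all }v.
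\end{equation}
Since $|\Low(v)|\le2$, every directed system satisfies it when $\lambda\ge7$, with $M=4$ and $\delta=1/2$.

\begin{theorem}\label{theorem:progress}
In Theorem~\ref{theorem:main}, suppose also that the system is directed and satisfies~\eqref{equation:drift}, and allow $G_0$ to depend on $M$ and $\delta$. There is $K=K(M,\delta)$ such that, when $t\ge K(D+G^{15})$, the following conclusion may be added.
\begin{enumerate}
\item[(d)] The result of every $r$-repair of $X_t$ contains all tiles of $\alpha$ of height at least $G^{15}$.
\end{enumerate}
\end{theorem}

Some margin in height is needed, because the last tiles of a reversible assembly keep detaching. The proof is in the Appendix.

\section{Partial order reductions for repairs}\label{section:reduction}
Even the clean configurations can be exponentially numerous~\cite{sterling}, so we cannot compute $\ord_r$ by listing configurations. We use the fact that repairs of distant defects commute.

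Fix $r$ and $\kappa$, and say \emph{repairable} for ``has an $r$-repair.'' Put $d=2r+2$ and $R=(\kappa+1)d$. Join two defects if their distance is at most $d$, and call the components \emph{clusters}. A configuration is \emph{sparse} if every box of radius $R$ contains fewer than $\kappa$ defects. Each of its clusters then has fewer than $\kappa$ defects and diameter less than $\kappa d$.

\begin{lemma}\label{lemma:split}
Let $S$ be a cluster of a repairable configuration $A$. Take a repair and keep only the moves within distance $r$ of $S$. This sequence can be executed, by free moves, in any configuration that agrees with $A$ within distance $r+2$ of $S$. It deletes the defects of $S$ and changes no other defects.
\end{lemma}
\begin{proof}
The discarded moves are at distance at least $r+3$ from $S$. So the kept moves see the same neighbors as before. After them, the contents within distance $r+2$ of $S$ are those of a clean configuration, and no defect remains within distance $r+1$. The only defects there at the start were those of $S$, and the kept moves affect no defect farther away.\qed
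\end{proof}

\begin{lemma}\label{lemma:step}
Let $A$ be sparse and repairable, and let the sparse configuration $A'$ differ from $A$ only at $z$. Free moves within distance $r$ of the defects of $A'$ lead from $A'$ to a configuration $A''$ such that
\begin{enumerate}
\item $E(A'')<\kappa$, and every defect of $A''$ is a defect of $A'$;
\item $A''$ agrees with a clean configuration outside the box of radius $R+r$ about $z$.
\end{enumerate}
In particular, $A'$ is repairable if $A''$ is, and hence whenever $\ord_r\ge\kappa$.
\end{lemma}
\begin{proof}
Apply Lemma~\ref{lemma:split} in $A'$ to each cluster of $A$ at distance more than $r+2$ from $z$. The remaining defects lie within distance $r+2+\kappa d\le R$ of $z$, so there are fewer than $\kappa$. The result differs from the fully repaired $A$ only at $z$ and within distance $r$ of the other clusters of $A$.\qed
\end{proof}

\begin{theorem}\label{theorem:algorithm}
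There is an algorithm that takes a directed oriented system on the $n\times n$ surface, integers $r,\kappa\ge1$, and a local property $\varphi$ of radius $\rho$. It decides whether $\ord_r\ge\kappa$ and, if so, whether $\ord(\varphi)\ge\kappa$. A negative answer comes with a counterexample. Counting an evaluation of $\varphi$ on one box as one step, it runs in time $(|T|+1)^{\mathcal{O}((\kappa r+\rho)^2)}\cdot n^2$.
\end{theorem}

The proof is in the Appendix.

\section{Verified error correction for rectilinear systems}\label{section:application}
In this section $T$ is a \emph{deterministic rectilinear} tile set: all glues have strength $1$, the inputs are west and south, and there is exactly one type for each pair of input glues. Missing pairs may be filled in arbitrarily. The seed is a prebuilt west and south boundary. It determines a \emph{pattern} of types $\theta_{ij}$ for $i,j\ge1$.

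On large surfaces such a system has order $1$. Indeed, take the first row of the pattern and delete its western half. The result has one defect, and a repair must reach one end of the row. The same applies to the blocks of~\cite{wb}; it is the facet error studied in~\cite{cg}. To raise the order we use glues of strengths $0$ and $2$.

Fix $\kappa\ge1$ and $\lambda>1$. Put $h=2\kappa+2$, and take the least $w\ge\kappa$ with $\lambda^{1-2w}<(\sqrt\lambda-1)^2$. A \emph{brick} consists of cells $(x,y)$ in rows $y=1,\dots,h+1$. The \emph{long rows} $2,\dots,h-1$ have $1\le x\le2w$. The other three rows have $w<x\le2w$. The \emph{snake} visits the rows from bottom to top, going east in odd rows and west in even rows. For $w=2$ and $h=4$ its order is
\[
\begin{array}{cccc}
 & &13&14\\
 & &12&11\\
7&8&9&10\\
6&5&4&3\\
 & &1&2
\end{array}
\]

The new tile set $T'$ has one type for each $\theta\in T$ and each cell. Every edge inside the brick has a glue unique to that edge and to $\theta$, pointing from the earlier cell to the later one. Its strength is $2$ on the vertical steps of the snake and $1$ elsewhere. If $\theta$ has west, south, east and north glues $a,b,a',b'$, the brick has the following external glues of strength $1$, for $1\le x\le w$.
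\begin{center}
\begin{tabular}{|l|l|}\hline
Inputs & Outputs\\ \hline
$(\mathrm H,a)$ on the west of $(w+1,1)$ & $(\mathrm H,a')$ on the east of $(2w,h+1)$\\
$(\mathrm W,a,x)$ on the south of $(x,2)$ & $(\mathrm W,a',x)$ on the north of $(w+x,h+1)$\\
$(\mathrm S,b,x)$ on the south of $(w+x,1)$ & $(\mathrm S,b',x)$ on the north of $(x,h-1)$\\ \hline
\end{tabular}
\end{center}
All other sides have strength $0$. Every tile has input strength $2$ and output strength $2$. No glue points south, so there are no directed cycles, and $T'$ is oriented.

Brick $(i,j)$ is the translate of this shape by $i(w,h)+j(-w,h-1)$. These bricks tile the plane. Brick $(i,j)$ receives its H and W glues from its \emph{left parent} $(i-1,j)$, and its S glues from its \emph{right parent} $(i,j-1)$. Given a boundary for $T$ with arms of length $3n$, padded if necessary, take as surface the bricks with $i,j\ge0$ and $i+j\le3n$. The bricks with $ij=0$ form the seed, and expose the glues that encode the boundary.

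A \emph{copy} is a pair consisting of a type $\theta$ and any translate of the brick shape. Each placed tile of $T'$ belongs to exactly one copy. A copy is \emph{correct} if it has type $\theta_{ij}$ and sits at a non-seed brick $(i,j)$ of the surface. Otherwise it is \emph{wrong}. It is \emph{established} if its tiles fill one of its long rows. We read the output from the established copies.

\begin{theorem}\label{theorem:bricks}
Fix a deterministic rectilinear $T$, an integer $\kappa\ge1$ and $\lambda>1$. The system above is directed and has $\ord_r\ge\kappa$, for some $r$ independent of $n$ and the boundary. There are $K$, $G_0$ and $C=\mathcal{O}(\kappa)$ such that the following holds for $G\ge G_0$ and $n\ge G^{15}$. With probability at least $1-n^3G^Ce^{-\kappa G}$, at time $Kn$ the correct copy is established at every brick with $1\le i,j\le n$, and no wrong copy is established anywhere. The same holds under the connected convention.
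\end{theorem}

The proof is in the Appendix. Taking $G=(4/\kappa)\ln n$, one fixed tile set computes the pattern with failure probability $n^{-1+o(1)}$, in physical time $\mathcal{O}(n^{1+8/\kappa}/k_f)$.

\section{Conclusion and future work}
For oriented systems with local repairs, a search over configurations with few defects determines kinetic error exponents, and its conclusions hold on large surfaces. These results are asymptotic. We have not implemented the verifier, and our constants are too large to certify a laboratory experiment. We see three directions for further work.
\begin{description}
\item[Bound the repair time.] Our proof waits for one particular sequence of moves to occur. Repair times polynomial in $\kappa$ would improve $G_0$ greatly, and might give the bond energy of~\cite{cg} in the unsimplified model.
\item[Verify other systems.] Without an orientation, the energy is not a count of local defects. It also remains to treat the connected convention for general tile sets.
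\item[Allow permanent defects.] Some defects are harmless although they cannot be repaired locally. The present test rejects a system in which a few faults can create one.
\end{description}

\appendix
\section{Proof of Theorem~\ref{theorem:main}}\label{appendix:main}
We first discard weakly bound tiles that leave before anything attaches beside them. The remaining defects are created only at rare events, which seldom occur close together. We then show that each defect disappears before many others can reach it.

Throughout, $G$ is large in terms of $T,\lambda,r,\rho,\kappa$, and $L=\lceil G^2\rceil$. The \emph{grid times} are $t+j$ for $j\in\mathbb{Z}$. They divide time into \emph{grid intervals}.

\subsection{Clocks, marks and tokens}
Place independent Poisson clocks at every non-seed site. There is an \emph{attach clock} of rate $\lambda$ for each tile type, which places that type if the site is empty. For $0\le b\le8$ there is a \emph{$b$-clock}, which removes the tile if its strength is at most $b$. Its rate is $\eps^{b-2}-\eps^{b-1}$ for $b<8$, and $\eps^6$ for $b=8$. These clocks generate the kTAM. The $0$-clocks and $1$-clocks are \emph{fast}. The others are \emph{slow}, and have total rate $\lambda|T|+1$ at each site.

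Certain rings are \emph{marks}. A ring of a $b$-clock with $b\ge3$ is a mark of weight $b-2$. An attach ring at time $s$ is a mark if $(s,s+\eps L]$ contains a grid time, or another attach ring at the same or an adjacent site. Its weight is $2$ if this already holds for $(s,s+\eps^2L]$, and $1$ otherwise.

A tile is \emph{ephemeral} if it attaches with strength less than $2$, and leaves before both the next grid time and the next attach ring at an adjacent site. Let $Y_s$ be $X_s$ without its ephemeral tiles. At a grid time $s$ we have $Y_s=X_s$, and the history of $Y$ up to $s$ is determined by the clocks up to $s$.

The process $Y$ changes by single moves. A tile has no ephemeral neighbor when it attaches, so it enters $Y$ with the same strength as in $X$. A tile removed by a $b$-clock has strength at most $b$ in $Y$. In particular, a move of $Y$ caused by a fast clock lowers $E(Y)$.

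Put one \emph{token} on each defect of $Y$. After a move at $z$, reassign the tokens within distance $1$ of $z$ to the defects within distance $1$ of $z$, by some fixed rule. If $E$ falls by $k$, then $k$ of these tokens die. If it rises by $k$, then $k$ tokens are born. A move displaces a token by at most $2$.

\subsection{The good event}
A grid interval $(s,s+1]$ is a \emph{trial} for a token if the token is alive at $s$ and $X_s$ is sparse and repairable. Let $S$ be its cluster, and let $W$ be the set of sites within distance $r+1$ of $S$. The \emph{plan} is the sequence given by Lemma~\ref{lemma:split}, shortened so that no configuration repeats. Its length is at most $(|T|+1)^{\kappa(2r+1)^2}$.

The trial \emph{succeeds} if the slow rings in $W$ during the interval are exactly those of the plan, in order: the appropriate attach clock for each attachment, and the $2$-clock for each removal. Both $|W|$ and the length of the plan are bounded, and each of these clocks has rate at least $\min(\lambda,1/2)$. So, given the past, a trial succeeds with probability at least some $c>0$ that depends only on $T,\lambda,r,\kappa$.

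\begin{lemma}\label{lemma:trial}
During a successful trial, some token dies within distance $1$ of $W$.
\end{lemma}
\begin{proof}
At the start there are no ephemeral tiles. Until a fast clock removes a tile in $W$, the contents of $W$ follow the plan. Its attachments have strength at least $2$, so they are not ephemeral. If a fast clock does remove a tile in $W$, the first such removal lowers $E(Y)$. Otherwise the plan is completed. It deletes the defects of $S$, so one of its moves lowers $E(Y)$.\qed
\end{proof}

\begin{lemma}\label{lemma:good}
With probability at least $1-N(t+1)G^{\mathcal{O}(\kappa)}\eps^\kappa$, all of the following hold.
\begin{enumerate}
\item[(E1)] Every space-time box of side $L^{13}$ that meets the time interval $[0,t]$ contains marks of total weight less than $\kappa$.
\item[(E2)] For $b=0,1$, each $b$-clock rings in every subinterval of $[0,t+1]$ of length $\eps^{2-b}L$.
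\item[(E3)] No grid interval meeting $[0,t]$ contains a sequence of $L$ slow rings, in time order, each within distance $2$ of the previous one.
\item[(E4)] If a token has $L-2$ consecutive trials starting in $[0,t]$, at least $\kappa$ of them succeed.
\end{enumerate}
\end{lemma}
\begin{proof}
For (E1), it suffices to consider $\mathcal{O}(N(t+1))$ boxes $Q$ of side $3L^{13}$. A failure in $Q$ gives $m\le\kappa$ marks, at times $s_1<\dots<s_m$, whose weights $k_i$ sum to at least $\kappa$. Fix $m$, the clocks and the weights, in one of $G^{\mathcal{O}(\kappa)}$ ways.

We use the multivariate Mecke formula~\cite{lp}. It gives the expected number of such tuples as an integral over $s_1,\dots,s_m$ against the clock rates. The integrand is the probability that these rings are marks of the stated weights when added to an independent copy of all the clocks. Condition on that copy, and let $Z$ count the grid times and its attach rings within distance $1$ of $Q$.

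Whether a ring is a mark does not depend on earlier rings. So we may bound the integral over $s_1$ first, then over $s_2$, and so on. A ring of a $b$-clock contributes at most $3L^{13}\eps^{k_i}$. An attach ring must precede one of at most $Z+\kappa$ given times by at most $\eps^{k_i}L$, so it contributes at most $\lambda(Z+\kappa)L\eps^{k_i}$. Poisson moments give $\mathbb{E}(Z+\kappa)^\kappa\le G^{\mathcal{O}(\kappa)}$. The total for $Q$ is therefore at most $G^{\mathcal{O}(\kappa)}\eps^\kappa$.

For (E2), cut time into intervals of length $\eps^{2-b}L/2$. A $b$-clock misses a given one with probability at most $e^{-L/4}$, and there are $\mathcal{O}(N(t+1)\eps^{-2})$ cases. For (E3), the expected number of such sequences in one interval is at most $N(25(\lambda|T|+1))^L/L!$. For (E4), there are at most $2N$ tokens at each grid time. Each fails with probability at most $\Pr(\mathrm{Bin}(L-2,c)<\kappa)=e^{-\Omega(L)}$. Since $L\ge G^2$, each of these three totals is less than $N(t+1)\eps^\kappa$.\qed
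\end{proof}

Assume (E1)--(E4) from now on. The strength of a tile cannot rise before an attach ring at an adjacent site. By (E2), a tile that attaches with strength $b<2$ is therefore ephemeral, unless its ring is a mark of weight at least $2-b$. Thus tokens are born only at marks, and the number born is at most the weight. Also by (E2), an ephemeral tile stays for at most $\eps L$ time.

\subsection{Defects do not accumulate}
\begin{lemma}\label{lemma:invariant}
At every time $s\le t$, the configuration $Y_s$ is sparse and repairable, and every token has age less than $L$ and lies at distance less than $L^3$ from its mark. On each box of radius $\rho$, $Y_s$ agrees with a configuration having fewer than $\kappa$ defects.
\end{lemma}
\begin{proof}
Let $\tau$ be the first time at which the first sentence fails, or $t$ if it never does. Up to and including $\tau$, tokens have age at most $L$ and distance at most $L^3+2$ from their marks. So (E1) gives:
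\begin{quote}
$(*)$ Fewer than $\kappa$ distinct tokens visit any box of radius $3L^3$ during any subinterval of $[0,\tau]$ of length at most $L$.
\end{quote}
In particular $Y_\tau$ is sparse. By Lemma~\ref{lemma:step}, it is repairable.

Let $s\le\tau$, and consider the box of radius $\rho$ about a site $z$. Repair the clusters of $Y_s$ at distance more than $r+\rho$ from $z$, using Lemma~\ref{lemma:split}. This leaves the box unchanged. The remaining defects lie within distance $r+\rho+\kappa d$ of $z$, so by $(*)$ there are fewer than $\kappa$. This proves the second sentence up to time $\tau$.

Now follow one token up to $\tau$, and consider the moves within distance $1$ of it. Each fast one kills a nearby token, so by $(*)$ fewer than $\kappa$ are fast. The fast moves and the grid times cut the slow moves into at most $L+1+\kappa$ sequences. Consecutive moves in one sequence are within distance $2$, so by (E3) each sequence has fewer than $L$ moves. The token is therefore within distance $1+2\kappa+2L(L+1+\kappa)<L^3$ of its mark.

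Finally, suppose the token has age $L$ at $\tau$. It has then had $L-2$ consecutive trials, all completed by $\tau$. By (E4) and Lemma~\ref{lemma:trial}, at least $\kappa$ distinct tokens died within distance $L$ of its path during its life. This contradicts $(*)$. So nothing fails at $\tau$, and $\tau=t$.\qed
\end{proof}

Since $X_t=Y_t$, Lemma~\ref{lemma:invariant} gives (a) and (b). For (c), an ephemeral tile has strength at most $1$, so it carries a defect and its removal is free. Remove these tiles from $X_s$, and then repair $Y_s$. Every defect of $Y_s$ is within distance $1$ of a defect of $X_s$, so this is an $(r+1)$-repair. Theorem~\ref{theorem:main} follows.\qed

\section{Proof of Theorem~\ref{theorem:progress}}
We trace a missing tile backward in time, and show that the height of the traced site would have to exceed $D$. For each $v$ of positive height, fix a successor $v^+$ with $\eta(v^+)=\eta(v)-1$.

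A \emph{backward path} runs in decreasing time. When it is at $v$ and meets a ring of the attach clock for $\alpha(v)$ there, it steps to some site of $\Low(v)$. When it meets a ring of the $2$-clock there, it steps to $v^+$. If the required site does not exist, the path is discarded.

Start at a site $z$ and a grid time, and sum $M^{-\eta(v)}$ over all backward paths of duration $\ell$, where $v$ is the endpoint. The $2$-clock has rate at most $1$, so~\eqref{equation:drift} shows that the expectation $f(\ell)$ of this sum satisfies $f'\le-\delta f$. Hence $f(L)\le e^{-\delta L}M^{-\eta(z)}$. Put $\gamma=\delta/(2\ln M)$. By Markov's inequality, at an extra cost of $N(t+1)e^{-\delta L/2}$ we may assume:
\begin{enumerate}
\item[(E5)] Every backward path of duration $L$ that starts at a grid time in $[L,t]$ gains at least $\gamma L$ in height.
\end{enumerate}

Call $z$ \emph{quiet} at a grid time $s$ if there is no mark within distance $2L^3$ of $z$ during $[s-2L,s]$. Put $J=25\kappa L^6$. Suppose that $s\ge L$, and that a site $y$ of height more than $J+L^2$ is empty after some repair of $Y_s$. One \emph{round} finds a site that is empty after a repair of $Y_{s-L}$, in two steps.

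\paragraph{Sliding.} The result of the repair is an ideal, so all of $y,y^+,y^{++},\dots$ are empty in it. By (E1), fewer than $\kappa$ marks affect the quietness of the first $J$ of these sites. Each affects at most $25L^6$ sites. So one of the first $J$ is quiet; let $z$ be the first. By Lemma~\ref{lemma:invariant}, there is no defect within distance $L^3$ of $z$ during $[s-L,s]$. In particular, $z$ is empty in $Y_s$.

\paragraph{Tracing.} We build a backward path from $(z,s)$, of duration $L$, whose current site is always empty in $Y$. By (E3) it stays within distance $L^2$ of $z$. So $Y$ agrees with an ideal around its current site $v$, and $v$ has positive height. Consider a ring at $v$, just after which $v$ is empty in $Y$.
\begin{itemize}
\item Suppose it is the attach clock for $\alpha(v)$. No ephemeral tile occupied $v$, because the ring that placed it would be a mark. If all of $\Low(v)$ were occupied in $Y$, all predecessors of $v$ would be, and $\alpha(v)$ would have attached and entered $Y$. So we can step to an empty site of $\Low(v)$.
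\item Suppose it is the $2$-clock. If $v^+$ had been occupied in $Y$, then $v$ would have been occupied with strength at least $3$, and would have stayed. So $v^+$ was empty, and we step to it.
\item No other ring can have emptied $v$. A tile of $Y$ at $v$ has strength at least $2$, and the rings of $b$-clocks with $b\ge3$ are marks. So we stay at $v$.
\end{itemize}
The endpoint is empty in $Y_{s-L}$ and far from all defects, so it is empty after any repair.

\medskip
Tracing gains at least $\gamma L$ in height, and sliding loses at most $J$. Any $L^6$ consecutive rounds stay within a space-time box of side $\mathcal{O}(L^{12})$, so by (E1) fewer than $\kappa$ marks affect them. Each mark forces a nontrivial slide in at most three rounds. These $L^6$ rounds therefore lose at most $3\kappa J$ by sliding, and have net gain at least $\gamma L^7/2$.

Suppose (d) fails. Start at time $t$ from a missing site of height at least $G^{15}\ge L^7$. At the start of every round the height is at least $L^7-3\kappa J>J+L^2$, so the rounds continue until the time is less than $L$. The height gained in the complete groups of $L^6$ rounds is at least $\lfloor t/L^7\rfloor\gamma L^7/2$. For $K$ large in terms of $\gamma$, this exceeds $D$, a contradiction.\qed

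\section{Proof of Theorem~\ref{theorem:algorithm}}
Let $B_z$ be the box of radius $R+2r+\rho$ about $z$. A \emph{patch at $z$} is a configuration with fewer than $\kappa$ defects that agrees with a clean configuration outside $B_z$. We claim that it suffices to test patches.

Suppose some configuration with fewer than $\kappa$ defects is not repairable. Build it from $\sigma$ in topological order. Each tile attaches only through its inputs, so $E$ never decreases, and all intermediate configurations are sparse. Apply Lemma~\ref{lemma:step} to the first one that is not repairable and the one before it. The resulting $A''$ is a patch that is not repairable.

Suppose next that $\ord_r\ge\kappa$, and that some configuration with fewer than $\kappa$ defects violates $\varphi$ at $z$. Repair its clusters at distance more than $r+\rho$ from $z$. The result still violates $\varphi$ at $z$. The rest of the repair takes place inside $B_z$, so the result is a patch at $z$. This proves the claim.

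Compute $\alpha$ by running the aTAM once, in time $\mathcal{O}(|T|n^2)$. Its bond graph is planar. Holm, Rotenberg and Thorup~\cite{hrt} show that a planar digraph can be preprocessed in linear time, on a word RAM, to answer reachability queries in constant time.

For each $z$, let $B_z^+$ be $B_z$ enlarged by $r+2$. A set $U$ of non-seed sites of $\alpha$ in $B_z^+$ is the restriction of an ideal exactly when no other such site reaches $U$. Enumerate these sets, and for each one enumerate all replacements of the non-seed contents of $B_z$. Each choice describes a configuration: take the ideal generated by $U$ and overwrite $B_z$. Its defects lie within distance $1$ of $B_z$. So their number, its repairability, and $\varphi$ at $z$ depend only on the contents of $B_z^+$. Repairability is decided by searching the graph of those contents. This costs $(|T|+1)^{\mathcal{O}((\kappa r+\rho)^2)}$ for each $z$, and a counterexample can be written out in linear time.\qed

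\section{Proof of Theorem~\ref{theorem:bricks}}
The first tile of a snake is determined by its H and S inputs, and each later tile is determined by its input along the snake. By induction on attachments, the system is directed, and $\alpha$ consists of the seed and all correct copies.

\subsection{The order}
Let $A$ have fewer than $\kappa$ defects. The rows and defects of a copy refer only to its own tiles in $A$. A bonded internal input always leads to a tile of the same copy. So a copy without defects consists of an initial segment of its snake.

\begin{lemma}\label{lemma:empty}
A copy that is not established has an empty long row.
\end{lemma}
\begin{proof}
Group the $2\kappa$ long rows into $\kappa$ consecutive pairs. Some pair has no defect. If its upper row held a tile, following the snake backward would show that its lower row is full.\qed
\end{proof}

\begin{lemma}\label{lemma:established}
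Every established copy is correct. Each of its parents is in the seed or is established. A vertical path of bonds joins any full long row of the copy to that seed brick, or to every long row of that parent.
\end{lemma}
\begin{proof}
Use induction on the vertical position. From a full long row, descend in each of the $w$ left columns, following south inputs. Continue through the copy beneath as far as its row $2$, stopping early at the seed. The columns are disjoint and $w\ge\kappa$, so one descent meets no defect. It reaches either the seed or a copy with a tile in every long row. Such a copy is established by Lemma~\ref{lemma:empty}, and correct by induction. The same argument applies to the $w$ right columns. The W and S glues crossed by these two descents force the position and type of the original copy to be correct.\qed
\end{proof}

\begin{lemma}\label{lemma:wrong}
Every nonempty wrong copy lies within distance $\mathcal{O}(w+h)$ of a defect, and can be removed by free moves.
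\end{lemma}
\begin{proof}
Suppose the copy has no defect. Its first tile is then present, and is bonded on the west and south. If both neighbors were in the seed or in correct copies, the copy would be correct. So one neighbor lies in row $h-1$ or $h+1$ of a wrong copy. That copy has a defect, since otherwise its row $2$ would be full, contrary to Lemma~\ref{lemma:established}.

By the two previous lemmas, a wrong copy has an empty long row. The tiles below that row have no external outputs. Remove them in reverse snake order; each is then held only by its inputs. The tiles above that row have no external inputs. Remove them in snake order; each is then held only by its outputs. All these removals have strength at most $2$.\qed
\end{proof}

Remove all wrong copies. This leaves $A_1\subseteq\alpha$, with fewer than $\kappa$ defects, all within distance $\mathcal{O}(w+h)$ of defects of $A$. Let $V$ be the set of non-seed tiles of $A_1$ whose brick and its parents have no defects in $A_1$. Let $I$ be the ideal generated by $V$. By construction, $A_1\setminus I$ lies within distance $\mathcal{O}(w+h)$ of the defects.

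We show the same for $I\setminus A_1$. Let $u\in I$ be a non-seed tile whose brick and its children have no defects. It suffices to prove that $u\in A_1$. Take a directed path in $\alpha$ from $u$ to some $v\in V$. It passes through bricks $B_0,\dots,B_k$, each a parent of the next.

If $k\le1$, these bricks have no defects, and following the path backward from $v$ shows that $u\in A_1$. If $k\ge2$, then $B_k$ contains its first tile. So $B_{k-1}$ has a tile in row $h-1$ or $h+1$, and, having no defects, it is established. By Lemma~\ref{lemma:established}, $B_1$ is established too. Since $B_1$ has no defects, its rows $1$ and $2$ are full. The path enters $B_1$ in one of these rows, and following it backward from there gives $u\in A_1$.

Now attach $I\setminus A_1$ in topological order, and then remove $A_1\setminus I$ in reverse topological order. Each attachment has all its inputs bonded, and each removal has no output bonded. So these moves are free, and they end in the clean configuration $I$. Hence $\ord_r\ge\kappa$ for some $r=\mathcal{O}(w+h)$.

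\subsection{Growth and readout}
A snake has $m=w(2h-1)$ cells. Give the $k$th cell of brick $(i,j)$ the rank $(i+j)m+k$. Every bond raises the rank. The snake of $(i,j)$ continues into that of $(i+1,j)$, and each of its steps raises the rank by $1$. So the height of a site is $(3n+1)m$ minus its rank, and $D=\mathcal{O}(n)$.

All predecessors of a site lie earlier on this continued snake, except the one across an S glue, whose rank is smaller by $4w$. So $\Low(v)$ contains at most that site and the previous site of the snake. With $M=\sqrt\lambda$, the left side of~\eqref{equation:drift} is at most
\[
\lambda(M^{-1}+M^{-4w}-1)+M-1=\lambda^{1-2w}-(\sqrt\lambda-1)^2<0.
\]

Apply Theorems~\ref{theorem:main} and~\ref{theorem:progress} with $t=Kn$, $N=\mathcal{O}(n^2)$ and a large constant $\rho$. By (b) and Lemma~\ref{lemma:established}, no wrong copy is established.

Let $i,j\le n$, and consider the bricks $(i+k,j)$ for $0\le k\le k_0$, where $k_0$ is a large constant. Choose $\rho$ so that one box contains them with margin $r+1$. By (b), fewer than $\kappa$ defects lie within distance $r$ of them, so one of them is farther than $r$ from every defect. Its sites have height at least $(n-k_0)m\ge G^{15}$. By (d), it is completely and correctly filled. Lemma~\ref{lemma:established}, applied to the configuration supplied by (b), shows that brick $(i,j)$ is established.

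\subsection{The connected convention}
Use the same clocks, and ignore any ring whose move is forbidden. An attachment of strength at least $2$ is never forbidden. Neither is the removal of a tile of strength at most $1$. So the preceding proofs apply unchanged, except that a planned removal in Lemma~\ref{lemma:trial} may be forbidden. That lemma is needed only up to the time $\tau$ in the proof of Lemma~\ref{lemma:invariant}. Until then, $Y$ agrees on each box of radius $\rho$ with a configuration having fewer than $\kappa$ defects. For large $\rho$, we may therefore use Lemmas~\ref{lemma:established} and~\ref{lemma:wrong} locally in $Y$.

First we show that there is a constant $r'$ such that deleting a tile $z$ from $Y$ cuts off only tiles within distance $r'$ of $z$. Otherwise a piece that is cut off contains a long path starting beside $z$. Fewer than $\kappa$ defects lie near that path, so it contains a tile $v$ that is many bricks away from $z$ and from all defects. By Lemma~\ref{lemma:wrong}, $v$ is correct. Its brick and both parents have no defects, so bonds join $v$ to each parent, and to a full long row of each non-seed parent. By Lemma~\ref{lemma:established}, we can continue to the seed through left parents only, or through right parents only. These two routes share only the brick of $v$, so one avoids $z$. This is a contradiction.

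Now enlarge $W$ by $r'$ and amend the plan. Stop before the first removal, if any, of a tile $z$ that would cut off a connected piece $F$ lying within distance $r'$ of $z$. This condition depends only on the contents of $W$. By the previous paragraph, all earlier removals are permitted when the plan is executed.

Finish the plan by dismantling $F$, as follows. Root the tree of blocks (biconnected components) of the bond graph on $F\cup\{z\}$ at $z$, and choose a leaf block. It has a source and a sink, which are distinct. One of them is not the vertex joining the block to the rest of the configuration. That tile is held only by inputs or only by outputs, so it has strength at most $2$. Its removal preserves connectivity. Repeat until $F$ is gone.

When the plan is executed, $z$ has strength at most $2$ and has a bond leading to the seed. So its bond to $F$ has strength $1$. The bonds inside $F$ have total strength at most $2|F|-2$, because $F$ has a source. Dismantling $F$ therefore changes $E$ by at most $(2|F|-2)+1-2|F|=-1$, and a token dies. The amended plan has bounded length, so trials still succeed with probability bounded below. This restores Lemma~\ref{lemma:trial} and completes the proof.\qed
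\end{document}
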